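# A CUBE-ROOT LAW FOR MINIMAX PROBLEMS WITH A SAMPLED INNER MAXIMUM

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper asks how many random points are needed to solve a minimax problem whose inner maximum can only be sampled. The function is convex and 1-Lipschitz in the outer variable, which ranges over a Euclidean unit ball of arbitrary dimension. Suppose that, at each point of the ball, a draw is always within 1 of the inner maximum, and is within $\varepsilon$ of it with probability at least $\gamma\le 1/2$. We show that order $\varepsilon/(\gamma\delta^3)$ draws are necessary and sufficient for a small mean error of order $\delta$, provided that $\varepsilon\le\delta$ and that $\varepsilon$ exceeds $\delta^3$ by a polylogarithmic factor. We also find the optimal rate when the probability is bounded below by a power of $\varepsilon$.

## 1. Introduction

We consider the problem

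$$\min_{x\in X}F(x),\qquad F(x)=\max_{y\in Y}f(x,y),\tag{1}$$

where $X\subset\mathbb R^n$, and $f$ is convex in $x$ but need not be concave in $y$. Points of $Y$ are available only as independent draws from a probability measure $P$. We call $F(x)-f(x,y)$ the *gap* of $y$ at $x$.

Ermoliev and Gaivoronski (1982) proved the convergence of a procedure, due to Ermoliev and Nedeva (1982), which holds as few as two points of $Y$. It compares the stored point with a new draw, keeps the better one, and makes a subgradient step in $x$. Their assumption on $P$ has the form

$$P\{y: F(x)-f(x,y)\le t\}\ge\gamma(t),\qquad t\ge0,\tag{2}$$

with the same function $\gamma$ for all $x$. Our question is whether a rare but very accurate draw is worth more than one which is just accurate enough, and by how much.

The estimates known to us use (2) only at the level of the required error $\delta$. Replacing $Y$ by one sample requires about $n/\gamma(\delta)$ draws (Campi and Garatti, 2008; Kanamori and Takeda, 2012; Mohajerin Esfahani, Sutter and Lygeros, 2015). Subgradient methods with a new sample at each step avoid the factor $n$, and require about $\delta^{-2}/\gamma(\delta)$ draws up to a logarithm; see the argument of Wei, Haskell and Zhao (2018, Theorem 4.3). The dimension-free bounds of Lauer (2023) for structured constraints similarly involve the inverse square of a margin. For $\gamma(t)=t^d$ the resulting dimension-free error after $N$ draws is about $N^{-1/(d+2)}$.

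We show that, on a ball, a draw of accuracy $\varepsilon$ is worth $\delta/\varepsilon$ draws of accuracy $\delta$, until $\varepsilon$ comes down to about $\delta^3$. Let $X$ be the unit ball, let $f$ be 1-Lipschitz in $x$, and let $\gamma(t)=t^d$ on $[0,1]$. Then the smallest mean error that can be guaranteed in all dimensions has exact order

$$N^{-1/(3d)}\quad(d<1),\qquad (N\ln N)^{-1/3}\quad(d=1),\qquad N^{-1/(d+2)}\quad(d>1).\tag{3}$$

Thus the usual rate can be improved precisely when $d\le1$. For $d=1/2$, the number of draws falls from $\delta^{-5/2}$ to $\delta^{-3/2}$. The upper bounds extend to any convex $X$ in the unit ball if the assumptions hold on its $\delta$-neighbourhood. The lower bounds allow a method to remember every draw $y$ and to know the whole function $f(\cdot,y)$.

The cube arises as follows. Within distance $\delta$ of any point there is another at which all draws with gap at most $\varepsilon$ have nearly the same subgradient: the variance is of order $\varepsilon/\delta$, although $F$ is nonsmooth. Reducing this variance to $\delta^2$ takes $\varepsilon/\delta^3$ such draws. The algorithm never has to locate these points.

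We find them with the sup-convolution used by Lasry and Lions (1986). Solving a sequence of increasingly regularized problems is an idea taken from Allen-Zhu (2018) and Feldman, Koren and Talwar (2020). The lower bound uses a simple case of the correlation inequality of Harris (1960).

We count draws, not arithmetic operations. The lower bound requires a very large dimension. It does not exclude better estimates for fixed $n$, or under additional regularity in $y$.

## 2. Algorithm

Throughout, $\gamma$ is the distribution function of a random variable with values in $[0,1]$. In particular, (2) implies that gaps are at most 1 almost surely. We take

$$0<\delta\le\tfrac14,\qquad L=\ln(1/\delta).$$

Choose $\varepsilon\in[\delta^3,\delta]$ with $\gamma(\varepsilon)>0$, and a point $x^0\in X$. Put $t_1=2$ and $t_{s+1}=t_s^{4/3}$, and let $k$ be the first index with $t_k\ge\delta/\varepsilon$. Steps (i) and (ii) are performed for $s=1,\dots,k$, and step (iii) once at the end. All draws are independent.

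**(i)** Draw $N_s$ points $y^{s,j}$ from $P$ and form $\hat F_s(x)=\max_j f(x,y^{s,j})$.

**(ii)** With $\lambda_s=\delta t_s$, compute

$$x^s=\operatorname*{argmin}_{x\in X}\Big[\hat F_s(x)+\frac{\lambda_s}2\|x-x^{s-1}\|^2\Big].$$

**(iii)** Put $v^0=x^k$, $\rho=\delta\gamma(\delta)$ and $T=\lceil\varepsilon/(\delta^3\gamma(\delta))\rceil$. Let $y^0$ maximize $f(v^0,\cdot)$ over $\lceil L/\gamma(\delta)\rceil$ new draws. For $j=1,\dots,T$ set

$$v^j=\Pi\big[v^{j-1}-\rho f_x(v^{j-1},y^{j-1})\big],$$

and let $y^j$ be the better at $v^j$ of $y^{j-1}$ and one new draw. Return $\hat x=(v^0+\dots+v^{T-1})/T$.

Step (iii) is the two-point procedure described above. Here $\Pi$ is projection on $X$ and $f_x$ is a subgradient. We write $F^*=\min_XF$ and $\operatorname{Var}z=E\|z-Ez\|^2$. The letter $C$ denotes constants, which are absolute unless stated otherwise.

**Theorem 1.** *Suppose that*

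*(a) $X$ is a convex compact subset of the unit ball of $\mathbb R^n$, and $Y$ is a compact metric space;*

*(b) for a convex compact set $U\supset X$, the function $f$ is continuous on $U\times Y$, is convex in $x$, and has a measurable subgradient with $\|f_x\|\le1$ there;*

*(c) inequality (2) holds for all $x\in U$;*

*(d) $U$ contains the closed $\delta$-neighbourhood of $X$.*

*Take*

$$N_s=\Big\lceil\frac1{\gamma(\varepsilon)}\Big(\frac{\varepsilon}{2^s\delta^3}+3L\Big)\Big\rceil .$$

*Then $EF(\hat x)-F^*\le C\delta$, and the total number of draws is at most*

$$\frac C{\gamma(\varepsilon)}\Big(\frac{\varepsilon}{\delta^3}+L\ln L\Big).\tag{4}$$

**Proof**

Since $t_s=2^{(4/3)^{s-1}}$ and $\delta/\varepsilon\le\delta^{-2}$, we have $k\le C\ln L$. This gives (4). It remains to bound the error.

**1.** Fix $x\in X$ and $0<r\le\delta$. Let $p$ maximize $F(x+rv)-r\|v\|^2/2$ over $\|v\|\le1$, and put $x'=x+rp\in U$. Define

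$$\xi(y)=F(x')-f(x',y),\qquad g(y)=f_x(x',y),\qquad \ell_y(z)=f(x',y)+\langle g(y),z-x'\rangle .$$

Then $\ell_y\le f(\cdot,y)\le F$ on $U$. We claim that

$$\|g(y)-p\|^2\le\frac{2\xi(y)}r,\qquad \ell_y(x)\ge F(x)-\xi(y)-\frac r2 .\tag{5}$$

Omit the argument $y$. The point $x+rg$ lies in $U$, so the choice of $p$ gives

$$F(x')-\xi+r\langle g,g-p\rangle=\ell_y(x+rg)\le F(x+rg)\le F(x')+\frac r2\big(\|g\|^2-\|p\|^2\big).$$

Rearranging yields the first inequality. Comparison with $v=0$ gives $F(x')\ge F(x)+r\|p\|^2/2$. Hence

$$\ell_y(x)=F(x')-\xi-r\langle g,p\rangle\ge F(x)-\xi+\frac r2\big(\|g-p\|^2-\|g\|^2\big),$$

which implies the second.

**2.** Let $y_1,\dots,y_M$ be a sample from $P$, and put $\hat F=\max_jf(\cdot,y_j)$. Call the size $M$ *$(\beta,\theta)$-sufficient* if, for every $x$ and $r$ as in step 1, there are random weights $\alpha_j\ge0$ with sum 1, and a nonrandom vector $a$, such that

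$$E\sum_j\alpha_j\xi(y_j)\le\beta,\qquad E\Big\|\sum_j\alpha_jg(y_j)-a\Big\|^2\le\frac\theta r .$$

The weights are used only in the analysis. They may depend on the sample and on auxiliary randomness.

In this case, every measurable function $z$ of the sample with values in $X$ satisfies

$$F(Ez)\le E\hat F(z)+\beta+\frac r2+\sqrt{\frac{\theta\operatorname{Var}z}r},\qquad 0<r\le\delta.\tag{6}$$

To see this, apply step 1 at the nonrandom point $x=Ez$, and put $G=\sum_j\alpha_jg(y_j)$. We have

$$\hat F(z)\ge\sum_j\alpha_j\ell_{y_j}(z)=\sum_j\alpha_j\ell_{y_j}(x)+\langle G-a,z-x\rangle+\langle a,z-x\rangle .$$

The last term has mean zero. Taking expectations and using (5) and the Cauchy–Schwarz inequality proves (6).

**3.** We next show that, with $K=5$,

$$N_s\ \text{ is }\ \big(\varepsilon+K2^s\delta^3,\ K2^s\delta^3\big)\text{-sufficient},\qquad s=1,\dots,k.\tag{7}$$

In a sample of size $M$, call $y_j$ good if $\xi(y_j)\le\varepsilon$. The number $m$ of good points is binomial, with success probability $q\ge\gamma(\varepsilon)$. Therefore

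$$E\Big[\frac1m;\ m\ge1\Big]\le E\frac2{m+1}\le\frac2{Mq}.\tag{8}$$

Give equal weights to the good points. If there are none, put all weight on $y_1$. Let $a$ be the mean of $g(y)$ conditional on $y$ being good.

Given a nonempty set of good indices, their subgradients are independent with mean $a$. By (5), each has variance at most $2\varepsilon/r$. The event $m=0$ has probability at most $e^{-M\gamma(\varepsilon)}$, and on it we use $\xi\le1$ and $\|g-a\|^2\le4\le1/r$. We can thus take

$$\beta=\varepsilon+e^{-M\gamma(\varepsilon)},\qquad \theta=\frac{4\varepsilon}{M\gamma(\varepsilon)}+e^{-M\gamma(\varepsilon)} .$$

Substituting $M=N_s$ gives (7). The remaining steps use the sizes $N_s$ only through (7), and their constants depend only on $K$.

**4.** Consider stage $s$, conditionally on the earlier stages. Let $u^s\in X$ and $W_s$ be the conditional mean and variance of $x^s$. Strong convexity and $\hat F_s\le F$ give, for all $u\in X$,

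$$\hat F_s(x^s)+\frac{\lambda_s}2\|x^s-x^{s-1}\|^2+\frac{\lambda_s}2\|x^s-u\|^2\le F(u)+\frac{\lambda_s}2\|u-x^{s-1}\|^2 .$$

Let $u$ be determined by the earlier stages. The two squared norms on the left then have conditional means $W_s+\|u^s-x^{s-1}\|^2$ and at least $W_s$, respectively. Apply (6) with $z=x^s$ and $r=\delta t_s^{-1/2}$, and use

$$\sqrt{\theta W_s/r}\le\frac{\theta}{2r\lambda_s}+\frac{\lambda_sW_s}2 .$$

We obtain

$$F(u^s)+\frac{\lambda_s}2W_s+\frac{\lambda_s}2\|u^s-x^{s-1}\|^2\le F(u)+\frac{\lambda_s}2\|u-x^{s-1}\|^2+\Delta_s,\tag{9}$$

where

$$\Delta_s=\varepsilon+K2^s\delta^3+\tfrac12(1+K2^s)\,\delta t_s^{-1/2}.$$

The choice $u=u^s$ in (9) shows that

$$E\|x^s-u^s\|^2\le2\Delta_s/\lambda_s.\tag{10}$$

Now choose $u=u^{s-1}$, where $u^0$ is a solution of (1). Take expectations in (9) and sum over $s$. Using (10), $\|u^0-x^0\|\le2$ and $\lambda_{s+1}/\lambda_s=t_s^{1/3}$, we find

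$$EF(u^k)-F^*\le4\delta+\sum_{s<k}(1+t_s^{1/3})\Delta_s+\Delta_k .$$

For $s<k$ we have $\delta^3\le\varepsilon<\delta/t_s$, and so $\Delta_s\le C2^s\delta t_s^{-1/2}$. The series $\sum_s2^st_s^{-1/6}$ converges, so the sum above is at most $C\delta$.

Also $\Delta_k\le C\delta$. Indeed, $2^kt_k^{-1/2}$ is bounded, and so is $2^k\delta^2$, which for $k\ge2$ is less than $2^k/t_{k-1}$. Since $\lambda_k\ge\delta^2/\varepsilon$, we conclude that

$$EF(u^k)-F^*\le C\delta,\qquad E\|x^k-u^k\|^2\le C\varepsilon/\delta.\tag{11}$$

**5.** This step is a quantitative form of the argument of Ermoliev and Gaivoronski. Let $\zeta_j=F(v^j)-f(v^j,y^j)$ and $m_j=E(\zeta_j-\delta)^+$. The choice of $y^0$ gives $m_0\le e^{-L}=\delta$.

One move increases the gap of the stored point by at most $2\rho$. Given the past, the new draw has gap at most $\delta$ with probability at least $\gamma(\delta)$. Thus

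$$m_j\le(1-\gamma(\delta))(m_{j-1}+2\rho).$$

By induction $m_j\le2\delta$, and hence $E\zeta_j\le3\delta$. The subgradient inequality and $f(u^k,y^j)\le F(u^k)$ give

$$\|v^{j+1}-u^k\|^2\le\|v^j-u^k\|^2-2\rho\big[F(v^j)-\zeta_j-F(u^k)\big]+\rho^2 .$$

Summing and using convexity of $F$, we get

$$EF(\hat x)\le EF(u^k)+\frac{E\|x^k-u^k\|^2}{2\rho T}+\frac\rho2+3\delta .$$

As $\rho T\ge\varepsilon/\delta^2$, the theorem follows from (11). ∎

Assumption (d) can be dropped if $X$ contains a ball of radius $R>\delta$, with centre $c$ say. Run the algorithm on $c+(1-\delta/R)(X-c)$ with $U=X$. The $\delta$-neighbourhood of this set lies in $X$, and the optimal value rises by at most $2\delta/R$. In particular, for the unit ball nothing need be assumed outside $X$.

For power functions $\gamma$, other weights give sharper counts than (4).

**Lemma.** *Assume (a)–(d), with $\gamma(t)=\kappa t^d$ for $0\le t<1$, where $0<\kappa\le1$ and $d>0$. Then $\varepsilon$ and the $N_s$ can be chosen so that $EF(\hat x)-F^*\le C\delta$ and the number of draws is at most*

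$$C\delta^{-3d}\quad(d<1),\qquad C\delta^{-3}/L\quad(d=1),\qquad C\delta^{-d-2}\quad(d>1).$$

*The constants depend only on $\kappa$ and $d$.*

**Proof.** For $d>1$, use Theorem 1 with $\varepsilon=\delta$. In the other cases it is enough to verify (7) and count the draws.

Let $d<1$, and take $\varepsilon=\delta^3$. Put all weight on a point with the smallest $\xi(y_j)$, and take $a=p$. Since

$$E\min_{j\le M}\xi(y_j)\le\int_0^1e^{-M\kappa t^d}\,dt\le CM^{-1/d},$$

inequality (5) shows that $M$ is $(CM^{-1/d},2CM^{-1/d})$-sufficient. Hence $N_s=\lceil(2^s\delta^3)^{-d}\rceil$ satisfies (7). These sizes sum to at most $C\delta^{-3d}$. Step (iii) uses at most $CL\delta^{-d}$ draws, which is of lower order.

Let $d=1$, and take $\varepsilon=\delta^2$. Put $J=\lceil\frac12\log_2(1/\delta)\rceil$ and $\varepsilon_i=2^{-i}\delta^2$ for $0\le i<J$, so that $\varepsilon_i\ge\delta^{5/2}$. By randomizing at atoms, independently for each $j$, write $\xi(y_j)$ as the value of its quantile function at a uniform variable $\eta_j\in(0,1)$. Assign $y_j$ to class $i$ if

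$$\kappa\varepsilon_i/2<\eta_j\le\kappa\varepsilon_i .$$

The classes are disjoint, and class $i$ has probability $\kappa\varepsilon_i/2$. By (c), its members satisfy $\xi\le\varepsilon_i$.

If every class is occupied, divide a weight $1/J$ equally within each class. Otherwise put all weight on $y_1$; this has probability at most $b=J\exp(-M\kappa\delta^{5/2}/2)$. Let $a$ be the average of the $J$ class-conditional means of $g$. Given the class labels, the subgradients are independent. By (5) and (8),

$$E\|G-a\|^2\le\frac1{J^2}\sum_{i<J}\frac{2\varepsilon_i}r\cdot\frac4{M\kappa\varepsilon_i}+4b\le\frac1r\Big(\frac8{\kappa JM}+b\Big).$$

We may also take $\beta=\delta^2+b$. With

$$N_s=\big\lceil(2^s\delta^3J)^{-1}+\delta^{-11/4}\big\rceil$$

we have $b\le C\delta^3$, so (7) holds. These sizes sum to at most $C\delta^{-3}/L$, and step (iii) uses at most $C\delta^{-2}$ draws. ∎

## 3. Lower bound

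By a *method with $N$ draws* we mean any rule, possibly randomized, which receives independent points $y_1,\dots,y_N$ from $P$, together with the entire functions $f(\cdot,y_j)$, and returns a point $\hat x\in X$. It may know $X$, $Y$, $P$ and $\gamma$.

Let $\xi$ now be a random variable with distribution function $\gamma$, and define

$$\Gamma(\delta)=E\Big[\min\Big(1,\frac{\delta^3}{\xi}\Big);\ \xi\le\delta\Big]=\delta^2\gamma(\delta)+\delta^3\int_{\delta^3}^{\delta}\frac{\gamma(t)}{t^2}\,dt.\tag{12}$$

**Theorem 2.** *Suppose that $0<\delta\le1/4$ and $0<\gamma(\delta)\le1/2$. There exist a dimension $n$, a finite set $Y$, a measure $P$ and a finite family of functions $f$ with the following properties. Each function satisfies (a)–(d), where $X$ and $U$ are the balls of radii 1 and 2 about the origin. Every method with*

$$N\le\frac1{32\,\Gamma(\delta)}$$

*draws has $EF(\hat x)-F^*\ge\delta/8$ for at least one function in the family.*

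**Proof**

**1.** We first define $Y$ and $P$. Put $J=\lfloor\log_2\delta^{-2}\rfloor$, $\varepsilon_0=0$, and $\varepsilon_l=2^l\delta^3$ for $1\le l\le J$. When $\xi\le\delta$, define its level to be the largest $l$ with $\varepsilon_l\le\xi$. At level $l$ we have $\xi<2^{l+1}\delta^3$.

Let $q_l$ be twice the probability that $\xi\le\delta$ and its level is $l$. Then

$$\sum_lq_l\le1,\qquad\sum_lq_l2^{-l}\le4\Gamma(\delta),\qquad\sum_{l:\,\varepsilon_l\le t}q_l\ge2\gamma(t)\quad(0\le t\le\delta).\tag{13}$$

Put $D=\lceil36\delta^{-6}\rceil$. The set $Y$ consists of the pairs $(l,i)$ with $0\le l\le J$ and $1\le i\le D$, and one further point $*$. The pair $(l,i)$ has probability $q_l/D$, and $*$ has the remaining probability.

**2.** We next construct the points which the method has to find. Give $\Omega=\{1,\dots,2^J\}^D$ the uniform probability $\mu$ and the coordinatewise order. A *lower set* is a set which, along with any $\omega$, contains all $\omega'\le\omega$.

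The family is indexed by the functions $\sigma:\Omega\to\{0,1\}$. Write $\sigma[\omega]$ for the restriction of $\sigma$ to $\{\omega':\omega'\le\omega\}$. Let $\mathbb R^n$ have one orthonormal basis vector $e(\omega,b)$ for each $\omega$ and each possible restriction $b$ at $\omega$. For each $\sigma$, the map

$$I_\sigma\varphi=|\Omega|^{-1/2}\sum_\omega\varphi(\omega)\,e(\omega,\sigma[\omega])$$

is a linear isometry of $L^2(\mu)$ into $\mathbb R^n$. Put

$$A_{li}=\{\omega:\omega_i\le2^{J-l}\},\qquad x_\sigma=I_\sigma1,\qquad u_{li}=I_\sigma(2^l1_{A_{li}}),\qquad w_{li}=u_{li}-x_\sigma,$$

suppressing the dependence of $u_{li}$ and $w_{li}$ on $\sigma$.

The lower set $A_{li}$ has measure $2^{-l}$. Thus $\|x_\sigma\|=1$, $\|u_{li}\|^2=2^l\le\delta^{-2}$ and $\|w_{li}\|^2=2^l-1$. For fixed $l$, the vectors $w_{l1},\dots,w_{lD}$ are orthogonal, because the coordinates of $\omega$ are independent. The inequalities of Bessel and Cauchy–Schwarz give

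$$\frac1D\sum_i|\langle w_{li},v\rangle|\le\frac{\|v\|}{\delta\sqrt D}\qquad\text{for every }v.\tag{14}$$

Consider the closed convex cone

$$Q=\{h:\langle h,x_\tau\rangle\le0\ \text{ for all }\tau:\Omega\to\{0,1\}\},$$

which does not depend on $\sigma$. We claim that

$$-x_\sigma\in Q,\qquad -w_{li}\in Q.\tag{15}$$

For any $\tau$, the set $B=\{\omega:\sigma[\omega]=\tau[\omega]\}$ is a lower set, and

$$\langle x_\sigma,x_\tau\rangle=\mu(B),\qquad\langle u_{li},x_\tau\rangle=\mu(B\mid A_{li}).$$

Since $\mu(B\mid\omega_i=j)$ is nonincreasing in $j$, we have $\mu(B\mid A_{li})\ge\mu(B)\ge0$. This proves (15).

**3.** Define

$$f_*(x)=\max\{\langle h,x\rangle:\ \|h\|\le1,\ h\in Q\}-\delta,$$

$$\psi(x,u)=\max\{\langle h,x\rangle-\delta\|h\|^2:\ \|h\|\le1,\ h+\delta u\in Q\}.$$

For $\|u\|\le1/\delta$, the vector $h=-\delta u$ is admissible in the second maximum. The family is

$$f_\sigma(x,*)=f_*(x),\qquad f_\sigma(x,(l,i))=\max\{f_*(x),\psi(x,u_{li})\}.$$

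All these functions are convex and 1-Lipschitz on $\mathbb R^n$, so only (c) needs checking.

By (15), $h+\delta u_{li}\in Q$ implies $h+\delta x_\sigma\in Q$, which in turn implies $h\in Q$. Since $u_{0i}=x_\sigma$, it follows that

$$F_\sigma(x)=\max\{f_*(x),\psi(x,x_\sigma)\}\le f_*(x)+\delta .$$

Hence every gap is at most $\delta$, and the points $(0,i)$ have gap zero.

Fix $\|x\|\le2$ and $l\ge1$. We show that at least half of the points $(l,i)$ have gap at most $\varepsilon_l$ at $x$. This is clear if $F_\sigma(x)=f_*(x)$.

Otherwise let $h$ attain $\psi(x,x_\sigma)=F_\sigma(x)$, and put $h'=h-\delta w_{li}$. Then $h'+\delta u_{li}=h+\delta x_\sigma\in Q$. If $\|h'\|\le1$, we have

$$\psi(x,u_{li})\ge\langle h',x\rangle-\delta\|h'\|^2 .$$

If $\|h'\|>1$, we use $h\in Q$ to obtain

$$f_*(x)\ge\langle h,x\rangle-\delta\|h'\|^2 .$$

In both cases the gap of $(l,i)$ is at most

$$\delta|\langle w_{li},x\rangle|+\delta\big(\|h'\|^2-\|h\|^2\big)\le Z_i+\delta^3(2^l-1),$$

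where $Z_i=\delta|\langle w_{li},x\rangle|+2\delta^2|\langle w_{li},h\rangle|$. By (14), the average of the $Z_i$ is at most $3/\sqrt D\le\delta^3/2$. Thus $Z_i\le\delta^3$ for at least half of the indices, and for these the gap is at most $\varepsilon_l$.

The last inequality in (13) now gives (2) for $t\le\delta$. For $t\ge\delta$, the left side of (2) equals 1.

**4.** The definition of $Q$ gives $F_\sigma(x_\sigma)\le-\delta$. The choice $h=-\delta x_\sigma$ gives $F_\sigma(x)\ge-\delta\langle x_\sigma,x\rangle-\delta^3$. Therefore

$$F_\sigma(\hat x)-F_\sigma^*\ge\delta\big(1-\langle x_\sigma,\hat x\rangle\big)-\delta^3.\tag{16}$$

Choose $\sigma$ uniformly at random. It is independent of the draws, since $P$ does not depend on it. Let $V$ be the union of the sets $A_{li}$ over the pairs drawn. By (13),

$$E\mu(V)\le4N\Gamma(\delta)\le\tfrac18 .$$

Because $A_{li}$ is a lower set, the values of $\sigma$ on it determine $u_{li}$, and hence $f_\sigma(\cdot,(l,i))$. Let $\mathcal H$ consist of the draws, the internal randomness of the method, and the values of $\sigma$ on $V$. Then $\hat x$ is determined by $\mathcal H$.

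For $\omega\notin V$, the bit $\sigma(\omega)$ is still uniform given $\mathcal H$. Each value of $\sigma[\omega]$ then has conditional probability at most $1/2$. The conditional mean of $e(\omega,\sigma[\omega])$ therefore has squared norm at most $1/2$. Consequently

$$\|E[x_\sigma\mid\mathcal H]\|^2\le\frac{1+\mu(V)}2,\qquad E\langle x_\sigma,\hat x\rangle\le\sqrt{\frac{1+1/8}2}=\frac34 .$$

By (16), the error averaged over $\sigma$ is at least $\delta/4-\delta^3\ge\delta/8$. ∎

The dimension in this construction is doubly exponential in a power of $1/\delta$. We have not tried to reduce it.

We can now compare the two theorems. Let $\mathcal E_N$ be the infimum, over methods with $N$ draws, of the worst mean error on problems satisfying (a)–(c). Here $X=U$ is the unit ball and the dimension is arbitrary.

**Theorem 3.**

*(i) If $\gamma(t)=\kappa t^d$ for $t<1$, with $0<\kappa\le1$ and $d>0$, then for $N\ge2$ the error $\mathcal E_N$ has the order given in (3). The constants depend only on $\kappa$ and $d$.*

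*(ii) Let $\gamma$ equal $0$ on $[0,\varepsilon)$ and $\gamma_0\in(0,1/2]$ on $[\varepsilon,1)$. If $\delta\le1/4$ and $\delta^3(1+L\ln L)\le\varepsilon\le\delta$, then*

$$\mathcal E_N\ge\frac\delta8\ \text{ for }N\le\frac{\varepsilon}{32\gamma_0\delta^3},\qquad\mathcal E_N\le C\delta\ \text{ for }N\ge\frac{C\varepsilon}{\gamma_0\delta^3}.$$

*(iii) For any $\gamma$ and any $\delta\le1/4$ with $0<\gamma(\delta)\le1/2$,*

$$\mathcal E_N\ge\frac\delta8\ \text{ for }N\le\frac1{32\Gamma(\delta)},\qquad\mathcal E_N\le C\delta\ \text{ for }N\ge\frac{CL^2\ln L}{\Gamma(\delta)}.$$

**Proof.** For the upper bounds we run the algorithm on the ball of radius $1-\delta$, at an additional error of at most $\delta$. The lower bounds come from Theorem 2.

In case (i), formula (12) shows that $\Gamma(\delta)$ has order $\delta^{3d}$, $\delta^3L$ or $\delta^{d+2}$, according as $d<1$, $d=1$ or $d>1$. These are the reciprocals of the counts in the Lemma. Solving for $\delta$ gives (3) for large $N$. The other values of $N$ are covered because $\mathcal E_N$ is nonincreasing and at most 2.

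In case (ii), $\Gamma(\delta)=\gamma_0\delta^3/\varepsilon$, and the first term in (4) dominates.

In case (iii), choose $\varepsilon\in[\delta^3,\delta]$ to maximize the upper semicontinuous function $\gamma(t)/t$. By (12), $\Gamma(\delta)\le(1+2L)\delta^3\gamma(\varepsilon)/\varepsilon$. Hence (4) is at most $CL^2\ln L/\Gamma(\delta)$. ∎

## 4. Optimal values in problems with unknown distributions

Sometimes only the optimal value of (1) is wanted, and then no regularization is needed. Assume (a), (b) and (d), and suppose that the maximum $\hat F$ over a sample satisfies

$$E[F(x)-\hat F(x)]\le\delta^3\qquad\text{for each }x\in U.\tag{17}$$

Putting all weight on the best point, as in the Lemma, shows that the sample size is $(\delta^3,2\delta^3)$-sufficient. Apply (6) with $r=\delta$, taking for $z$ the minimizer of $\hat F$ on $X$ of least norm. Since $\operatorname{Var}z\le1$ and $\delta\le1/4$,

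$$0\le\min_XF-E\min_X\hat F\le\delta^3+\frac\delta2+\sqrt2\,\delta\le2\delta.\tag{18}$$

The bias of the optimal value is thus at most twice the cube root of the bound on the pointwise bias, in every dimension.

Consider the application discussed by Ermoliev and Gaivoronski. One maximizes $\int\varphi_0\,dH$ over distributions $H$ on $Y$, subject to $n$ moment constraints $\int\varphi\,dH\le0$. Let $\varphi_0$ and $\varphi$ be continuous with $\|\varphi\|\le1$, and put

$$f(x,y)=\varphi_0(y)-\langle x,\varphi(y)\rangle,\qquad X=\{x\ge0:\ \|x\|\le1\}.$$

By the minimax theorem,

$$\min_XF=\max_H\Big[\int\varphi_0\,dH-\Big\|\Big(\int\varphi\,dH\Big)^+\Big\|\Big].$$

This is the constrained optimum whenever a Lagrange multiplier of norm at most 1 exists. Likewise, $\min_X\hat F$ is the same penalized maximum over distributions carried by the sample. Under (17), this restriction loses at most $2\delta$ on average, however many constraints there are.

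Condition (17) includes slightly negative multipliers, and they cannot be omitted. Take $Y=\{1,\dots,n\}$ with $P$ uniform, let $\varphi_0=0$, and let $\varphi(y)$ be the $y$-th coordinate vector. At every $x\in X$, even a single draw has mean gap at most $n^{-1/2}$. Yet for a sample of size $M$,

$$\min_XF=-n^{-1/2},\qquad\min_X\hat F\le-M^{-1/2}.$$

As $n\to\infty$ with $M$ fixed, the pointwise bias on $X$ vanishes while the bias of the optimal value does not. So (18) fails if (17) is assumed only on $X$.
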